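# LOWER BOUNDS ON THE SIZE OF ISOTONIC CONES FOR MAXIMUM LIKELIHOOD ESTIMATION BY I-PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Shi (2003, *Ann. Inst. Statist. Math.*, **55**, 251–263) fit an order restricted log-linear model by iterative scaling, after writing it as a linear image of an isotonic cone. We bound the number of parameters in any exact representation of this kind, over all partial orders and all real design matrices. Their model of ordered odds ratios in a $2\times2\times k$ table needs $4k$ parameters. If the log odds ratio per unit dose is also required to be nonincreasing, the least number has order $2^{k/2}$ for almost all doses. If instead the odds in the two rows follow two suitably chosen simple orders, it is $2^{\Theta(k)}$. For totally positive $q\times r\times r$ tables it is $r^2$ when $q=1$, $r^{\Theta(\log r)}$ when $q=2$, and $2^{\Omega(r)}$ when $q\ge3$.

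*Key words and phrases*: I-projection, isotonic cone, log-linear models, lower bound, odds ratio, total positivity.

## 1. Introduction

Let $P$ be the set of probability vectors on $d$ cells and let $I(p\mid\pi)=\sum_ip_i\log(p_i/\pi_i)$. The minimizer of $I(\cdot\mid\pi)$ on a set $D\subset P$ is the I-projection of $\pi$ onto $D$. An *isotonic cone* is a set

$$C=\{\theta\in R^t:\ \theta_i\le\theta_j\ \text{for all}\ (i,j)\in E\},\tag{1.1}$$

where $E$ is any set of ordered pairs. For a real $d\times t$ matrix $A$ and $h\in R^t$, put

$$D=\{p\in P:\ \theta^T(A^Tp-h)\ge0\ \text{for all}\ \theta\in C\}.\tag{1.2}$$

The iterative scaling of Darroch and Ratcliff (1972) treats the case $C=R^t$. Gao and Shi (2003) combined it with isotonic regression to treat one or several simple orders, and stated that the method extends to partial orders. All these cases have the form (1.2), since a product of isotonic cones is isotonic. Each cycle of their algorithm updates $t$ multipliers.

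Their application was the maximum likelihood estimate (MLE) under ordered odds ratios. We ask which other models can be reached with a moderate $t$. By a *model* we mean a polyhedral cone $K\subset R^d$ containing the constant vectors, the hypothesis being $\log p\in K$. Part (i) of the next lemma is the duality of Dykstra and Lemke (1988).

LEMMA 1.1. *Fix $A$ and $C$ and let $K'=AC+R\mathbf 1$. For a positive observed probability vector $\hat p$, take $h=A^T\hat p$.*

(i) *The I-projection of the uniform vector onto $D$ is the MLE under $K'$.*

(ii) *If $K\ne K'$ is a model, then for every $M$ there is a positive $\hat p$ for which this projection and the MLE under $K$ differ in some cell by a factor greater than $M$.*

PROOF. The MLE $\bar p$ under $K'$ exists and is unique because $\hat p>0$. Its optimality conditions are $y^T(\bar p-\hat p)\ge0$ for $y\in K'$, with equality at $y=\log\bar p$. Hence $\bar p\in D$, and every other $p\in D$ satisfies

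$$p^T\log p>p^T\log\bar p\ge\hat p^T\log\bar p=\bar p^T\log\bar p .$$

For (ii), take $y$ in one of the two cones at distance $c>0$ from the other in the maximum norm, and let $\hat p_i\propto e^{sy_i}$ with $s>0$. One estimate equals $\hat p$. The logarithm of the other is at distance at least $sc$ from $\log\hat p$. ∎

For a polyhedral cone $K$ define

$$\tau(K)=\min\{t:\ K=AC\ \text{for some real matrix }A\text{ and isotonic cone }C\subset R^t\}.$$

By Lemma 1.1, a pair $(A,C)$ that gives the MLE under $K$ for all positive tables, even to within a fixed factor, has $t\ge\tau(K)-1$.

*Remark 1.* Describing the constraint set with knowledge of the data does not help. Suppose that for a single positive $\hat p$ the set $\{p\in P:y^T(p-\hat p)\ge0\text{ for }y\in K\}$ has the form (1.2), with any $h$. The linear functions minimized on this set at $\hat p$ form the cone $K$. By Farkas' lemma they also form $AC_0+R\mathbf 1$, where $C_0$ is the face of $C$ orthogonal to $A^T\hat p-h$. So again $t\ge\tau(K)-1$, by the following lemma.

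LEMMA 1.2. (i) *Passing to a linear image or a face does not increase $\tau$, and $\tau(K_1+K_2)\le\tau(K_1)+\tau(K_2)$.*

(ii) *Dropping all defining inequalities of $K$ that are strict at a given $y^0\in K$ increases $\tau$ by at most one.*

(iii) *If $K\subset R^d$ is defined by $n$ inequalities, then $\tau(K)\le d+2^{n+1}$.*

PROOF. A face of $AC$ is the image of a face of $C$. That face is isotonic, since it arises by turning inequalities in (1.1) into equalities. For sums, take products of isotonic cones. The cone in (ii) is $K+Ry^0$. Finally, $K$ is the sum of a subspace and at most $2^n$ rays, and a ray has $\tau\le2$. ∎

We prove the following bounds.

* In the model of Gao and Shi, one further simple order, on the log odds ratio per unit dose, raises $\tau$ from $4k$ to order $2^{k/2}$ for almost all doses (Theorem 3.1).
* Two further simple orders on the odds themselves, suitably chosen, raise it to $2^{\Theta(k)}$. Here all coefficients in the restrictions are $0$ or $\pm1$ (Theorem 3.2).
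* For total positivity in a $q\times r\times r$ table, $\tau$ is $r^2$, $r^{\Theta(\log r)}$ or $2^{\Omega(r)}$ according as $q=1$, $q=2$ or $q\ge3$ (Theorem 3.3).

Later scaling algorithms under inequality constraints include those of Gao *et al.* (2010) and, for totally positive Ising models, Lauritzen *et al.* (2021). We know of no earlier superpolynomial lower bound on $\tau$ for a model with polynomially many inequalities. Bounds for general linear extended formulations cannot give one, since such a model is already a small linear system.

The closest results concern polytopes. Higashitani and Ohsugi (2026) showed that the flow polytope of an acyclic graph which has no idle edges and is not $st$-planar is not affinely equivalent to an order polytope. Their result concerns bijective maps, whereas we allow all linear maps. Fiorini and Pashkovich (2015) proved exponential bounds for a different class of representations, the images of uncapacitated flow polytopes.

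The growth rate $r^{\Theta(\log r)}$ is familiar from the monotone complexity of graph connectivity (Karchmer and Wigderson (1990), Grigni and Sipser (1992)). Those methods may well give another route to our lower bound for $q=2$, but we do not use them. Our counting argument is closer in spirit to the bounds for two-query decodable codes of Goldreich *et al.* (2006).

Section 2 gives general bounds for $\tau$, and Section 3 applies them to contingency tables.

## 2. Bounds for isotonic representations

For a subspace $V\subset R^n$ and a set $S\subset\{1,\ldots,n\}$, let $V_S$ consist of the vectors of $V$ supported in $S$, and let

$$L(V)=\{(x,x')\in R_+^n\times R_+^n:\ x-x'\in V\}.$$

Passing to a face of an isotonic cone pools parameters. The next lemma shows how much pooling is unavoidable.

LEMMA 2.1. *Suppose $L(V)=AC$ with $C\subset R^t$ isotonic. Then each $V_S$ has a spanning list of $t(S)\le t$ nonzero vectors, repetitions allowed, with the following property. If $S'\subset S$ and exactly $w$ entries of the list for $S$ lie outside $V_{S'}$, then*

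$$t(S')\le t(S)-w/2.\tag{2.1}$$

PROOF. Write $A\theta=(x,x')$ and $B\theta=x-x'$. Let $C_S$ be the face of $C$ on which the nonnegative function $\sum_{i\notin S}(x_i+x_i')$ vanishes. Splitting a vector into its positive and negative parts shows that $BC_S=V_S$.

The linear span of $C_S$ is defined by the equations $\theta_i=\theta_j$, $(i,j)\in E$, that hold throughout $C_S$. It therefore consists of the vectors constant on the blocks of a partition $\Pi_S$ of $\{1,\ldots,t\}$. Sum the columns of $B$ over each block. These sums span $V_S$, and we take the nonzero ones as the list.

If $S'\subset S$, then $C_{S'}\subset C_S$, so every block of $\Pi_{S'}$ is a union of blocks of $\Pi_S$. Consider one such union. Suppose it contains $u$ blocks with nonzero sum, and that $v$ of these sums lie outside $V_{S'}$. If $v=0$, it contributes at most $u$ to $t(S')$. If $v\ge1$, then $u\ge2$, because the total lies in $V_{S'}$, and it contributes at most $1\le u-v/2$. Summing over the unions gives (2.1). ∎

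THEOREM 2.1. *Let $S_0\supset S_1\supset\cdots\supset S_m$ be random sets adapted to a filtration $(\mathcal F_i)$, and let $0<\delta\le1$. Suppose that for $i<m$,*

$$\Pr(v\notin V_{S_{i+1}}\mid\mathcal F_i)\ge\delta\quad\text{for every nonzero }v\in V_{S_i}.\tag{2.2}$$

*Then $\tau(L(V))\ge(1-\delta/2)^{-m}\Pr(V_{S_m}\ne\{0\})$.*

PROOF. Take a representation with $t=\tau(L(V))$. By (2.1) and (2.2), $E[t(S_{i+1})\mid\mathcal F_i]\le(1-\delta/2)t(S_i)$. Hence $E\,t(S_m)\le(1-\delta/2)^mt$. Also $t(S_m)\ge1$ whenever $V_{S_m}\neq\{0\}$. ∎

We apply this theorem twice. Call a cone an *addition cone* if it is the set of nonnegative solutions of a system of equations

$$\xi_i+\xi_j=\xi_l,\qquad i<j<l,\tag{2.3}$$

in which every variable occurs.

THEOREM 2.2. *There is $c>0$ such that, for all large $m$, some addition cone with at most $m$ equations has $\tau\ge2^{cm}$.*

PROOF. Gallager (1963, Chapter 2) proved the following for some $\delta>0$ and all large $n$ divisible by 6. There is an $(n/2)\times n$ zero-one matrix $H$, with six ones in each row and three in each column, in which any set of fewer than $\delta n$ columns is linearly independent modulo 2.

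Such columns have an odd maximal minor, so they are also independent over the reals. Thus $V=\ker H$ has dimension at least $n/2$, and each of its nonzero vectors has at least $\delta n$ nonzero coordinates.

Start from $S_0=\{1,\ldots,n\}$. At each of $n/2-1$ steps, choose an index uniformly from $S_0$ and delete it if it is still present. Then (2.2) holds and the final subspace is nonzero, so

$$\tau(L(V))\ge(1-\delta/2)^{1-n/2}.$$

Each row of $Hx=Hx'$ equates two sums of six variables. Introduce four partial sums on each side and one common total. This gives ten equations per row, which have the form (2.3) if we number the original variables first, the partial sums in order of formation next, and the totals last. The resulting addition cone has $5n$ equations and projects onto $L(V)$. Take the largest admissible $n\le m/5$. ∎

Next let $\Gamma_N$ be the cone of nonnegative circulations on the complete directed graph with $N$ vertices:

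$$\Gamma_N=\Big\{(f_{ij})_{i\ne j}\ge0:\ \sum_jf_{ij}=\sum_jf_{ji}\ \text{for all }i\Big\}.$$

THEOREM 2.3. *For all large $N$, $\tau(\Gamma_N)\ge\exp\{(\log N)^2/700\}$.*

The proof, which applies Theorem 2.1 to a nearly critical random graph, is in the Appendix.

We turn to upper bounds. Say that a polytope has *size at most $t$* if it is an affine image of $C\cap[0,1]^t$ for an isotonic cone $C$. A point has size 0. The first two constructions below correspond to parallel and series composition of partial orders; see Eppstein (2018).

LEMMA 2.2. *Let $Q_1,Q_2$ have sizes at most $t_1,t_2$. Then $Q_1+Q_2$ has size at most $t_1+t_2$, and $\mathrm{conv}(Q_1\cup Q_2)$ has size at most $t_1+t_2+1$. The cone generated by $Q_1$ has $\tau\le t_1+2$.*

PROOF. Write $Q_i=a_i+A_i(C_i\cap[0,1]^{t_i})$. For the sum, use $(\theta,\theta')\in C_1\times C_2$. For the convex hull, add a coordinate $\mu\in[0,1]$ with $\theta\le\mu\mathbf 1$ and $\mu\mathbf 1\le\theta'$. For fixed $\mu$, the expression

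$$\mu a_1+A_1\theta+(1-\mu)a_2+A_2(\theta'-\mu\mathbf 1)$$

ranges over $\mu Q_1+(1-\mu)Q_2$. For the cone, add coordinates $\mu_0\le\mu_1$ with $\mu_0\mathbf 1\le\theta\le\mu_1\mathbf 1$, and use the linear map $(\mu_1-\mu_0)a_1+A_1(\theta-\mu_0\mathbf 1)$. ∎

The *flow cone* of an acyclic directed graph with a source and a sink consists of the nonnegative flows from the source to the sink. It is generated by the incidence vectors of the paths between them.

LEMMA 2.3. *If the graph has $n\ge2$ vertices and no parallel arcs, its flow cone has $\tau\le(2n)^{\lceil\log_2n\rceil}+1$.*

PROOF. We halve paths, as in Savitch (1970). Let $Q_j(u,v)$ be the convex hull of the paths from $u$ to $v$ with at most $2^j$ arcs, including the empty path when $u=v$. Each $Q_0(u,v)$ is a point or is empty, and

$$Q_{j+1}(u,v)=\mathrm{conv}\bigcup_w\big(Q_j(u,w)+Q_j(w,v)\big).$$

Let $t_j$ be the largest size of a nonempty $Q_j(u,v)$. Lemma 2.2 gives $t_{j+1}\le2nt_j+n-1$, so $t_j+1\le(2n)^j$. Take $j=\lceil\log_2n\rceil$ and pass to the cone. ∎

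## 3. Application to maximum likelihood estimation

In a $2\times2\times k$ table put

$$\alpha_l=\log\frac{p_{12l}}{p_{11l}},\qquad\beta_l=\log\frac{p_{22l}}{p_{21l}},\qquad\gamma_l=\beta_l-\alpha_l .$$

Thus $\gamma_l$ is the log odds ratio in stratum $l$. The model fitted by Gao and Shi (2003) is

$$\gamma_1\le\cdots\le\gamma_k.\tag{3.1}$$

It is full-dimensional and becomes isotonic after a linear change of coordinates, so it has $\tau=4k$.

Suppose that the strata correspond to doses $0<x_1<\cdots<x_k$, and that the effect per unit dose does not increase:

$$\gamma_1/x_1\ge\cdots\ge\gamma_k/x_k.\tag{3.2}$$

This restriction alone also has $\tau=4k$. Let $K_x$ be the model given by (3.1) and (3.2) together.

THEOREM 3.1. *Let $k\ge2$. For all doses, $\tau(K_x)\le\frac32\,2^{k/2}+3k$. If the ratios $\rho_l=x_{l+1}/x_l$ are algebraically independent over the rationals, then*

$$\tau(K_x)\ge2^{(k-1)/2}.$$

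*The same lower bound holds for all $x$ outside a closed set of measure zero.*

PROOF. Let $W=\{\gamma\in R^k:\gamma_l\le\gamma_{l+1}\le\rho_l\gamma_l\text{ for }l<k\}$. The model $K_x$ is the inverse image of $W$ under a surjective linear map with kernel of dimension $3k$. So $\tau(W)\le\tau(K_x)\le\tau(W)+3k$.

Since $\rho_l>1$, every nonzero vector of $W$ is positive and makes at most one of the two inequalities tight for each $l$. Let $j=\lceil k/2\rceil$. The section $\gamma_j=1$ of $W$ is then a product of two polytopes, with at most $2^{j-1}$ and $2^{k-j}$ vertices. Lemma 2.2 gives $\tau(W)\le2^{j-1}+2^{k-j}\le\frac32\,2^{k/2}$.

For the lower bound let $W=AC$ with $C\subset R^t$. For $J\subset\{1,\ldots,k-1\}$, the equations $\gamma_{l+1}=\rho_l\gamma_l$ $(l\in J)$ and $\gamma_{l+1}=\gamma_l$ $(l\notin J)$ define an extreme ray of $W$. On this ray $\gamma_k/\gamma_1$ equals $\rho_J=\prod_{l\in J}\rho_l$.

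The cone $C$ is generated by $-\mathbf 1$ and its zero-one vectors, so each extreme ray contains a nonzero image of an integer vector. Let $X$ and $Y$ be the $\mathbb Q$-linear spans of the entries in the first and last rows of $A$. They have dimension at most $t$, and for each $J$ there is a nonzero $u_J\in X$ with $\rho_Ju_J\in Y$.

Let $F=\mathbb Q(\rho_1,\ldots,\rho_{k-1})$. As $F$ is infinite, there is an $F$-linear map $\lambda$ from the $F$-span of $X+Y$ to $F$ that vanishes at none of the $u_J$. After multiplying $\lambda$ by a common denominator, we may assume that $\lambda(X)$ and $\lambda(Y)$ consist of polynomials in the algebraically independent $\rho_l$.

Polynomials with distinct lexicographic leading monomials are linearly independent over $\mathbb Q$. So at most $t$ leading monomials occur in each of $\lambda(X)$ and $\lambda(Y)$. But $\rho_J$ is the quotient of the leading monomials of $\rho_J\lambda(u_J)\in\lambda(Y)$ and $\lambda(u_J)\in\lambda(X)$. Therefore $2^{k-1}\le t^2$.

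Finally, there are finitely many isotonic cones in each dimension. By the Tarski–Seidenberg theorem, the set of $x$ with $\tau(W)<2^{(k-1)/2}$ is semialgebraic. We have shown that it has measure zero, and hence so does its closure. ∎

This proof uses the arithmetic of the doses. The next model involves order relations only.

THEOREM 3.2. *Consider the model in which (3.1) holds and each of $\alpha$ and $\beta$ is nondecreasing along its own simple order of the strata. Any two of these three restrictions give $\tau=4k$, and all three give $\tau\le4k+8^k$. There is $c>0$ such that, for all large $k$, the two orders can be chosen so that all three give $\tau\ge2^{ck}$.*

PROOF. Any two of $\alpha,\beta,\gamma$ extend to a linear coordinate system, which proves the first claim. The second follows from Lemma 1.2(iii).

Take the addition cone of Theorem 2.2 with $m\le k/6$ equations, and let $n$ be its number of variables. Replace its $e$-th equation $\xi_i+\xi_j=\xi_l$ by

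$$u_e+v_e=\xi_l,\qquad u_e+v_e'=\xi_i,\qquad u_e'+v_e=\xi_j.\tag{3.3}$$

Let $U$ be the cone of nonnegative solutions of the new system. Its face $u'=v'=0$ projects onto the addition cone. It therefore suffices to find orders for which the model $K$ has $\tau(K)\ge\tau(U)-1$.

Give $u_e,u_e'$ the type $\alpha$, give $v_e,v_e'$ the type $\gamma$, and give the $\xi_i$ the type $\beta$. Every equation in (3.3) then has the form $\alpha+\gamma=\beta$. One real solution is

$$\xi_i=i\ \ (1\le i\le n),\quad u_e=3ne,\quad u_e'=3ne+j-l,\quad v_e=l-3ne,\quad v_e'=i-3ne,$$

and in it different variables of the same type have different values.

Assign two strata, called minus and plus, to each of the $3m$ equations. Choose $y^0\in R^{4k}$ so that in both strata $(\alpha,\gamma,\beta)$ equals the values of that equation's three variables. In any remaining strata use $(w,w,2w)$ with distinct large $w$. For each type, order the strata by their values at $y^0$, putting minus strata before plus strata within a group of ties. Number the strata so that the order for $\gamma$ is (3.1). Then $y^0\in K$.

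Drop the inequalities that are strict at $y^0$, using Lemma 1.2(ii). Only inequalities within groups of ties remain, and each group consists of the strata of the equations containing one variable. In each group, turn all inequalities into equalities except the one between the last minus stratum and the first plus stratum.

On this face the minus strata and the plus strata carry two real solutions of (3.3). The only further restriction is that the second is coordinatewise at least the first. Their difference maps the face onto $U$, so $\tau(U)\le\tau(K)+1$. ∎

Now let $K_{q,r}$ be the model for a $q\times r\times r$ table in which every local odds ratio, in every two-way slice in each direction, is at least one. For positive tables this is multivariate total positivity of order two (Karlin and Rinott (1980)). All categories keep their natural order, and there are fewer than $3qr^2$ inequalities.

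THEOREM 3.3. *There are constants $c,c'>0$ such that, for all large $r$,*

(i) $\tau(K_{1,r})=r^2$;

(ii) $r^{c\log r}\le\tau(K_{2,r})\le r^{c'\log r}$;

(iii) $\tau(K_{q,r})\ge2^{cr}$ *for every $q\ge3$.*

We prove this theorem in the Appendix.

*Remark 2.* The number of extreme rays does not explain these bounds. The difference of the two layers maps $K_{2,r}$ onto the cone of matrices that are nondecreasing in both indices. So, modulo its largest subspace, $K_{2,r}$ has at least $\binom{2r}{r}-2$ extreme rays, yet it has a representation of size $r^{O(\log r)}$.

## 4. Discussions

Gao and Shi's algorithm for several sets of constraints handles intersections of the sets (1.2). These correspond to sums of models, for which $\tau$ is subadditive. Imposing several hypotheses at once means intersecting models. Theorems 3.1 and 3.2 show that this can have exponential cost even when each hypothesis is a simple order.

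The bounds concern the form (1.2), not the difficulty of the MLE itself, which remains a convex program with few constraints. They do not cover procedures that add variables to $p$ or change the representation during the iteration. Nor do they cover approximation on a bounded range of $\log\hat p$. The upper bounds count parameters and say nothing about the speed of convergence.

Two questions remain open. Theorem 3.1 does not settle equally spaced doses. For $K_{3,r}$, Theorem 3.3 and Lemma 1.2(iii) leave a gap between $2^{\Omega(r)}$ and $2^{O(r^2)}$.

## Appendix

We first prove Theorem 2.3. Orient the edges of the complete graph on $N$ vertices arbitrarily, and let $V$ be the space of real edge vectors with zero net flow at every vertex. Then $\Gamma_N=L(V)$, and $V_S$ is the cycle space of the graph with edge set $S$. For large $N$ put

$$\eta=\frac{10}{\log N},\qquad\epsilon_i=(1-\eta)^i,\qquad\kappa_i=\frac{e^{\epsilon_i}}{N},\qquad m=\Big\lfloor\frac{(\log N)^2}{200}\Big\rfloor .$$

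Note that $\epsilon_m=N^{-1/20+o(1)}$.

Give the edges independent uniform labels in $[0,1]$, and let $G_i$ consist of those with label at most $\kappa_i$. Call a cycle of $G_i$ *short* if it has fewer than $1/(\eta\epsilon_i)$ edges. Let $X_i$ consist of the first edge, in a fixed enumeration, of each short cycle of $G_i$. Set

$$S_i=G_i\setminus(X_0\cup\cdots\cup X_i),$$

and let $\mathcal F_i$ be generated by $G_0,\ldots,G_i$. The sets $S_i$ are adapted and decreasing.

LEMMA A.1. *Condition (2.2) holds with $\delta=1/2$.*

PROOF. The support of a nonzero $v\in V_{S_i}$ has no vertex of degree one, so it contains a cycle. This cycle avoids $X_i$ and hence is not short. Given $\mathcal F_i$, the edges of $G_i$ stay in $G_{i+1}$ independently with probability $\kappa_{i+1}/\kappa_i=e^{-\eta\epsilon_i}$. The whole cycle therefore stays with probability at most $e^{-1}<1/2$. ∎

LEMMA A.2. *With probability tending to one, $|X_0\cup\cdots\cup X_m|\le N^{1/2}$.*

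PROOF. The expected number of cycles of length $l$ in $G_i$ is at most $(N\kappa_i)^l/(2l)=e^{\epsilon_il}/(2l)$. For short cycles, $e^{\epsilon_il}\le e^{1/\eta}=N^{1/10}$. Summing over $3\le l\le N$ gives $E|X_i|\le N^{1/10}\log N$. Sum over $i$ and apply Markov's inequality. ∎

LEMMA A.3. *With probability tending to one, $\dim V_{G_m}>N^{1/2}$.*

PROOF. We use the following theorem of Bollobás (1984) and Łuczak (1990). If $\epsilon\to0$ and $\epsilon^3N\to\infty$, then with probability tending to one the random graph with edge probability $(1+\epsilon)/N$ has a component with $(2+o(1))\epsilon N$ vertices.

Since $N\kappa_{m+1}-1\sim\epsilon_m$, with probability tending to one $G_{m+1}$ has a component with at least $\epsilon_mN$ vertices. Condition on such a $G_{m+1}$ and fix a spanning tree of this component. At least $\epsilon_m^2N^2/3$ pairs of its vertices are not tree edges. They belong to $G_m$ independently, each with probability at least $\kappa_m-\kappa_{m+1}\ge\eta\epsilon_m/N$.

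The number that do so has mean at least $\eta\epsilon_m^3N/3=N^{17/20+o(1)}$. By Chebyshev's inequality it exceeds $N^{1/2}$ with probability tending to one. The cycles that these edges form with the tree are linearly independent. ∎

PROOF OF THEOREM 2.3. Deleting an edge lowers the dimension of the cycle space by at most one. So $\Pr(V_{S_m}\ne\{0\})\to1$ by Lemmas A.2 and A.3. Lemma A.1 and Theorem 2.1 give $\tau(\Gamma_N)\ge(1-o(1))(4/3)^m$. The result follows because $\log(4/3)/200>1/700$. ∎

For Theorem 3.3, write $y_\nu(i,j)$ for the entries of layer $\nu$, and put $g_\nu=y_{\nu+1}-y_\nu$ for $\nu<q$. The local log odds ratios are

$$\begin{aligned}a^\nu_{ij}&=g_\nu(i+1,j)-g_\nu(i,j),\qquad b^\nu_{ij}=g_\nu(i,j+1)-g_\nu(i,j),\\ s^\nu_{ij}&=y_\nu(i,j)+y_\nu(i+1,j+1)-y_\nu(i+1,j)-y_\nu(i,j+1).\end{aligned}$$

For $\nu<q$ and $i,j<r$ they satisfy

$$a^\nu_{i,j+1}-a^\nu_{ij}=b^\nu_{i+1,j}-b^\nu_{ij}=s^{\nu+1}_{ij}-s^\nu_{ij}.\tag{A.1}$$

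Every solution of (A.1) comes from a table. Indeed, the first equality lets us recover $g_\nu$ from its increments, and $y_1$ can be chosen with any prescribed $s^1$. Thus $K_{q,r}$ maps onto the cone $F_{q,r}$ of nonnegative solutions of (A.1) and is its full inverse image. The kernel has dimension $2r+q-2$, so

$$\tau(F_{q,r})\le\tau(K_{q,r})\le\tau(F_{q,r})+2r+q-2.\tag{A.2}$$

We read (A.1) on a grid of $r-1$ horizontal lines directed to the right and $r-1$ vertical lines directed upward. At node $(i,j)$, flow number $\nu$ has the amounts $a^\nu_{ij}$ entering from the left and $b^\nu_{i+1,j}$ entering from below. It has $a^\nu_{i,j+1}$ leaving to the right and $b^\nu_{ij}$ leaving upward. Then (A.1) says that each flow is conserved at each node, and that its net transfer from the vertical line to the horizontal line is $s^{\nu+1}_{ij}-s^\nu_{ij}$. Requiring any of the variables to vanish defines a face of $F_{q,r}$.

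LEMMA A.4. $\tau(F_{2,r})\le r^{O(\log r)}$.

PROOF. Form an acyclic graph whose vertices are the $2r(r-1)$ segments of the grid, a source and a sink. Join the source to the segments entering the grid, and join the segments leaving the grid to the sink. At each node, join both entering segments to both leaving segments.

Take a flow in this graph and numbers $w_{ij}\ge0$. Let $a^1,b^1$ be the amounts passing through the segments. Let $s^1_{ij}$ be $w_{ij}$ plus the amount turning upward at $(i,j)$, and let $s^2_{ij}$ be $w_{ij}$ plus the amount turning right. This defines a linear map into $F_{2,r}$.

The map is onto. Given a point of $F_{2,r}$, take $w_{ij}=\min(s^1_{ij},s^2_{ij})$, the turning amounts $s^1_{ij}-w_{ij}$ and $s^2_{ij}-w_{ij}$, and the straight amounts $\min(a^1_{ij},a^1_{i,j+1})$ and $\min(b^1_{i+1,j},b^1_{ij})$. Now apply Lemmas 2.3 and 1.2(i). ∎

LEMMA A.5. *Suppose an acyclic graph has fewer than $r$ vertices and fewer than $r$ arcs, with no arc entering its source or leaving its sink. Then its flow cone is a linear image of a face of $F_{2,r}$.*

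PROOF. Assign horizontal lines to the vertices, from bottom to top in a topological order. Assign vertical lines to the arcs, from left to right in the order of their tails. For an arc $e=(u,v)$, permit $s^1$ to be nonzero where line $e$ meets line $u$, and permit $s^2$ to be nonzero where it meets line $v$. Set all other entries of $s^1,s^2$ to zero. Set all boundary segments to zero, except the entrance of the source's line and the exit of the sink's line.

On this face, conservation along line $e$ gives its two permitted entries a common value $f_e\ge0$. Conservation along the horizontal lines says that $f$ is a flow.

Conversely, every flow $f$ determines nonnegative values on all segments. On line $e$ the tail lies below the head, and on the line of a vertex all incoming arcs lie to the left of all outgoing arcs. ∎

With three layers, two flows can be coupled. The idea of simulating linear equations by coupled flows goes back to Itai (1978). De Loera and Onn (2006) proved a related result for the margins of $3\times r\times c$ tables.

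LEMMA A.6. *Every addition cone with $m\le(r-1)/6$ equations is a linear image of a face of $F_{3,r}$.*

PROOF. Give each equation two adjacent horizontal lines, a lower one for its summands and an upper one for its result. Give a variable that occurs in $u$ equations a block of $u+1$ consecutive vertical lines. Place the blocks from left to right in the order of the indices. This uses $2m$ horizontal lines and at most $6m$ vertical lines.

The *track* of a variable enters at the bottom of its first vertical line and moves upward. At each horizontal line on which the variable occurs, it steps one unit to the right, from a *left node* to a *right node*, and then continues upward. It leaves at the top of its last vertical line. Different tracks share no node, and each vertical line contains at most one right node. For each equation, call the node of its lower line directly below the result's right node its *junction*.

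Define a face by the following conditions.

* Flow 2 vanishes off the tracks.
* The array $s^3$ vanishes except at left nodes, $s^2$ except at right nodes, and $s^1$ except at junctions.
* For each equation, flow 1 vanishes at both ends of the lower line, on the segment just below the junction, and on the segment just above the result's right node.

On this face flow 2 has a constant value $\xi_i\ge0$ along the track of variable $i$. By (A.1), $s^2=\xi_i$ at every right node of this track. Consider an equation with summands $i,j$ and result $l$. Conservation of flow 1 along its lower line gives $s^1=\xi_i+\xi_j$ at the junction. Conservation along the vertical line, through the junction and the node above it, gives $s^1=\xi_l$. So $\xi$ lies in the addition cone.

Conversely, let $\xi$ lie in the addition cone. Send $\xi_i$ units of flow 2 along track $i$, with $s^3=\xi_i$ at its left nodes and $s^2=\xi_i$ at its right nodes. For each equation put $s^1=\xi_l$ at the junction. For each of its two summands, send that summand's value as flow 1 along the following path. The path rises from the bottom of the grid to the summand's right node on the lower line. It follows that line to the junction, which lies to the right because $i,j<l$. It then rises one unit and leaves along the upper line.

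Since $\xi_i+\xi_j=\xi_l$, the turning amounts agree with (A.1). The required segments carry no flow, because each vertical line contains at most one right node. Thus $\xi$ comes from a point of the face. ∎

PROOF OF THEOREM 3.3. (i) In suitable coordinates $K_{1,r}=R^{2r-1}\times R_+^{(r-1)^2}$. The cone $R\times R_+^n$ is linearly isomorphic to the isotonic cone $\{\theta:\theta_0\le\theta_i\text{ for }1\le i\le n\}$. So $\tau(K_{1,r})$ equals the dimension $r^2$.

(ii) The upper bound follows from (A.2) and Lemma A.4. For the lower bound let $N=\lfloor(r/2)^{1/4}\rfloor$. Take a source, a sink, and vertices $(u,v,l)$ with $1\le u,v\le N$ and $0\le l\le N$. Join the source to each $(u,u,0)$, each $(u,v,l)$ with $l<N$ to every $(u,v',l+1)$, and each $(u,u,N)$ to the sink. For large $r$ this graph has fewer than $r$ vertices and fewer than $r$ arcs.

Map the arc from $(u,v,l)$ to $(u,v',l+1)$ to the unit vector of $(v,v')$ when $v\neq v'$, and map all other arcs to zero. Paths from the source to the sink map to closed walks, and every directed cycle on $\{1,\ldots,N\}$ is obtained. These cycles generate $\Gamma_N$, so the flow cone maps onto $\Gamma_N$. By Lemma A.5 and (A.2), $\tau(K_{2,r})\ge\tau(\Gamma_N)$. Now apply Theorem 2.3.

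(iii) For $q=3$, combine Theorem 2.2, Lemma A.6 and (A.2). For $q>3$, restriction to the first three layers maps $K_{q,r}$ onto $K_{3,r}$, since a table can be extended by repeating its last layer. ∎
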